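\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin={2cm,2cm}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\smallskip}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{The minimax exponent for the stability index $\alpha\in(1,2)$ of SDEs\\
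with additive symmetric stable noise and unknown bounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ equidistant observations on $[0,1]$ of a solution of $dX_t=f(t,X_t)\,dt+dL_t$. Here $L$ is a symmetric stable L\'evy process with unknown index $\alpha\in(1,2)$ and unknown scale, and the drift $f$ is only known to be measurable and bounded by a constant. We show that the minimax rate for estimating $\alpha$ is $n^{-1/2}$ if $\alpha\ge 4/3$, and that it is $n^{-2\alpha/(4+\alpha)}$, up to a factor $\ln^3 n$, if $\alpha<4/3$. One estimator achieves both upper bounds, and for $\alpha>4/3$ its asymptotic variance is the optimal one of the model without drift. Below $4/3$ the estimator removes the first order effect of the drift by using the sign of an earlier large jump as an instrument. The lower bound comes from a random oscillating drift which imitates a change of the index.
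\end{abstract}

\section{Introduction}

A stochastic differential equation fitted to a time series has two ingredients, a drift and a noise, and in many applications neither is known beforehand. Often the noise is the object of interest, since its tails govern abrupt transitions, while the drift collects forces which the modeller is unable to describe. One would then like to know how much information on the drift is needed to identify the noise.\par\smallskip

We study this question for the equation
\be
\label{eq:sde}
X_t=X_0+\int_0^t f(s,X_s)\,ds+L_t,\quad 0\le t\le 1,
\ee
where $L$ is an $\alpha$-stable L\'evy process. The data are the increments $\Delta_iX=X_{i/n}-X_{(i-1)/n}$, $1\le i\le n$, and the quantity to be estimated is $\alpha$.\par\smallskip

A prominent example comes from paleo-climatology. Ditlevsen \cite{Dit} fitted an equation of this type to a Greenland ice core record and found $\alpha\approx1.75$. Hein, Imkeller and Pavlyukevich \cite{HIP} returned to these data with a method based on $p$-variations, designed to work for any locally bounded drift $f(t,x)$, and obtained $\alpha\approx0.7$. They left the statistical properties of the estimator, and the construction of a test, as open problems. Behind these lies a more basic question: how accurately can \emph{any} method determine $\alpha$ if no regularity of $f$ is assumed?\par\smallskip

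We answer this question for symmetric noise with $\alpha\in(1,2)$ and unknown scale, and for bounded measurable drifts. In this range the drift contributes $O(n^{-1})$ to an increment, much less than the noise, and one might expect the parametric rate $n^{-1/2}$ throughout. This is true if and only if $\alpha\ge4/3$. The minimax rate is $n^{-r(\alpha)}$ with
\be
\label{eq:r}
r(\alpha)=\min\Big\{\frac12,\ \frac{2\alpha}{4+\alpha}\Big\},
\ee
up to a logarithmic factor when $\alpha<4/3$. For $\alpha>4/3$, ignorance of the drift does not even increase the asymptotic variance. In particular, within the model \eqref{eq:sde}, Ditlevsen's value can be tested at an asymptotically exact level, uniformly over all drifts with a given bound.\par\smallskip

Section \ref{s:main} contains the results and relates them to earlier work. The estimator is constructed in section \ref{s:est}. In section \ref{s:av} we show that the noise averages out the drift in even functions of the increments, which settles the upper bound for $\alpha\ge4/3$. Section \ref{s:small} treats $\alpha<4/3$, and section \ref{s:lower} is devoted to the lower bound.

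We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ for all large $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The supremum norm is $\|\cdot\|$, the norm of $L^1(\bR)$ is $\|\cdot\|_1$, and that of $L^2(\P)$ is $\|\cdot\|_2$. The symbol $\bI_A$ stands for the indicator of $A$.

\section{Setting and main results}\label{s:main}

Let $\theta=(\alpha,\sigma)\in(1,2)\times(0,\infty)$. On a filtered probability space $(\Omega,\cF,(\cF_t),\P)$ let $L$ be an $(\cF_t)$-L\'evy process with
\[
\E e^{\iu\lambda L_t}=e^{-t\psi_\theta(\lambda)},\qquad \psi_\theta(\lambda)=|\sigma\lambda|^\alpha .
\]
Its L\'evy density is $\nu(w)=c_\theta|w|^{-1-\alpha}$, where $c_\theta=\pi^{-1}\sigma^\alpha\Gamma(1+\alpha)\sin\frac{\pi\alpha}2$. For $K>0$ let $\cB_K$ be the set of all Borel functions $f:[0,1]\times\bR\to[-K,K]$. By $\P_{\theta,f}$ we refer to any set-up of this kind which carries an adapted solution $X$ of \eqref{eq:sde}, and suprema over $f$ include the choice of the solution. An estimator is a measurable function of $\Delta_1X,\dots,\Delta_nX$.

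Our first theorem says that the exponent \eqref{eq:r} cannot be improved, however small the bound $K$ is.

\begin{thm}
\label{thm:lower}
Let $\theta_0=(\alpha_0,\sigma_0)\in(1,2)\times(0,\infty)$ and $K>0$. There are $c>0$ and parameters $\theta_n\to\theta_0$ such that for all large $n$ and every estimator $T_n$
\[
\max_{\theta=(\alpha,\sigma)\in\{\theta_0,\theta_n\}}\ \sup_{f\in\cB_K\cap C^\infty}\P_{\theta,f}\big(|T_n-\alpha|\ge c\,n^{-r(\alpha_0)}\big)\ge\frac14 .
\]
\end{thm}

The next two theorems concern the estimator $\hat\alpha_n$ of section \ref{s:est}, whose definition involves none of $\theta$, $f$ and $K$. Put
\[
\varrho_n(\alpha)=\begin{cases} n^{-2\alpha/(4+\alpha)}\ln^3n,&1<\alpha<4/3,\\ n^{-1/2},&4/3\le\alpha<2.\end{cases}
\]

\begin{thm}
\label{thm:upper}
For every compact set $\Theta\subset(1,2)\times(0,\infty)$ and every $K>0$
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{f\in\cB_K}\P_{\theta,f}\big(|\hat\alpha_n-\alpha|>C\varrho_n(\alpha)\big)=0 .
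\]
\end{thm}

Let $I(\alpha)$ be the Fisher information matrix of the symmetric stable law with respect to the index and the logarithm of the scale. It does not depend on the scale, and it is continuous and positive definite \cite{DuM,BM}. The entry $\Sigma(\alpha)=(I(\alpha)^{-1})_{11}$ is the optimal asymptotic variance for estimating $\alpha$ when $\sigma$ is unknown and $f$ is known to vanish.

\begin{thm}
\label{thm:eff}
Let $\alpha\in(4/3,2)$, $\sigma>0$, and let $f_n\in\cB_K$ be arbitrary. Under $\P_{\theta,f_n}$ the law of $\sqrt n(\hat\alpha_n-\alpha)$ converges to $N(0,\Sigma(\alpha))$.
\end{thm}

Since the sequence $(f_n)$ is arbitrary and $\Sigma$ is continuous, we obtain confidence intervals and tests which are valid uniformly in the drift.

\begin{cor}
Let $\alpha\in(4/3,2)$, $\sigma>0$, $z>0$, and let $\mathcal N$ be standard normal. Then
\[
\lim_{n\to\infty}\sup_{f\in\cB_K}\Big|\P_{\theta,f}\Big(|\hat\alpha_n-\alpha|\le z\sqrt{\Sigma(\hat\alpha_n)/n}\Big)-\P(|\mathcal N|\le z)\Big|=0 .
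\]
\end{cor}

We point out the limits of these results. We do not know whether a logarithmic factor is necessary for $\alpha<4/3$. The drifts used for Theorem \ref{thm:lower} depend on time and change with $n$, so the theorem says nothing about the smaller class of autonomous drifts. Skewed noise and indices $\alpha\le1$, among them the value found in \cite{HIP}, are not treated. For $\alpha<1$ a bounded drift need not even determine the law of $X$, see \cite{TTW}.

The rate $n^{-1/2}$ has been obtained before under regularity assumptions on the drift. Todorov and Tauchen \cite{TT} prove central limit theorems for power variations of pure-jump semimartingales, which in the presence of a drift require $\alpha>\sqrt2$. Todorov \cite{Tod} covers all $\alpha\in(1,2)$ by differencing the increments. These papers allow a random scale and locally stable noise, but assume that the drift is itself an It\^o semimartingale, which $f(t,X_t)$ need not be. Efficient estimation for stable processes with constant drift is due to Brouste and Masuda \cite{BM}, and equations with smooth parametric coefficients are treated by Cl\'ement and Gloter \cite{CG}. For H\"older drifts, Kulyk and Masuda \cite[Section 6.1]{KM} construct an estimator of $\alpha$ with some polynomial rate. Slower rates are known to be caused by an additional Brownian component, see \cite{AJ,Bull,Mies}. To our knowledge it has not been shown before that a bounded drift alone lowers the optimal rate for an index larger than one. A related phenomenon in regression is the effect of a rough mean on variance estimation \cite{WBCL}.

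\section{Construction of the estimator}\label{s:est}

Throughout, $h=1/n$. Whenever one of the formulae below is meaningless we set $\hat\alpha_n=3/2$.

\emph{Step 1.} We start from the classical two-frequency estimator of Press \cite{Press}. For $\xi>0$ let
\[
\Psi_n(\xi)=-n\ln\Big(\frac1n\sum_{i=1}^n\cos(\xi\Delta_iX)\Big),\qquad
\alpha_n(\xi)=\log_2\frac{\Psi_n(2\xi)}{\Psi_n(\xi)},\qquad
\sigma_n(\xi)=\frac{\Psi_n(\xi)^{1/\alpha_n(\xi)}}{\xi}.
\]
Let $\alpha'$ be $\alpha_n(\sqrt n)$, rounded to the nearest multiple of $1/\ln n$. If $\alpha'\ge4/3-1/\ln n$ we use Step 2, and otherwise Step 3.

\emph{Step 2.} Let $\ell_\eta$ be the log-density of $L_h$, parametrised by $\eta=(\alpha,\ln(\sigma h^{1/\alpha}))$. Compute $\eta$ from $(\alpha_n(\xi),\sigma_n(\xi))$ with $\xi=n^{1/\alpha'}$, round it to $n^{-1/2}\bZ^2$, and call the result $\tilde\eta$. Then $\hat\alpha_n$ is the first component of
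\be
\label{eq:newton}
\hat\eta=\tilde\eta+I(\tilde\eta_1)^{-1}\,\frac1n\sum_{i=1}^n\nabla_\eta\ell_{\tilde\eta}(\Delta_iX).
\ee

\emph{Step 3.} Let $\tilde\theta=(\tilde\alpha,\tilde\sigma)$ be $(\alpha_n(\xi),\sigma_n(\xi))$ with $\xi=n^{2/(4-\alpha')}$, rounded to $(n^{-\alpha'/(4-\alpha')}\ln^2n)\,\bZ^2$. Put
\[
b=n^{-4/(4+\tilde\alpha)},\qquad u=b\ln n,\qquad m=\lceil nb^{\tilde\alpha}\rceil .
\]
Let $\chi(w)=\sgn(w)\bI_{\{1\le|w|\le2\}}$. Fix a smooth even function $\zeta$ with $\bI_{[-3,3]}\le\zeta\le\bI_{[-4,4]}$, and a smooth function $g_0\ge0$, $g_0\not\equiv0$, supported in $[5,6]$. The function $g(z)=g_0'(|z|)$ is even and has integral zero. Define
\[
\Phi_a(w)=\zeta(a)\int_0^wg(z+a)|z|^{1+\tilde\alpha}\,dz,\qquad
G(a)=\zeta(a)\int g(z)(z-a)\ln|z-a|\,dz .
\]
The derivative $\Phi_a'$ is supported in $\{1\le|w|\le10\}$. The function $G$ is odd, and strictly increasing on $[-3,3]$, where $G'(a)=\int g_0(z)\,2z/(z^2-a^2)\,dz$. For $1\le j\le n-m$ and $j<i\le j+m$ let
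\[
a_{ji}=\frac{X_{(i-1)h}-X_{(j-1)h}}{u},\qquad
W_{ji}=\chi\Big(\frac{\Delta_jX}{u}\Big)\prod_{j<l<i}\zeta\Big(\frac{\Delta_lX}{b}\Big).
\]
Let $M_\theta(a)$ be the integral of $\Phi_a(\cdot/u)$ against the law of $L_h$ under $\theta$, and let $\rho_\theta=c_\theta hu^{-\alpha}/\alpha$. With sums running over all the pairs above, we set
\be
\label{eq:est}
T(\theta)=\sum_{j,i}W_{ji}\Big[\Phi_{a_{ji}}\Big(\frac{\Delta_iX}u\Big)-M_\theta(a_{ji})\Big],\qquad
J=\sum_{j,i}W_{ji}G(a_{ji}),\qquad
\hat\alpha_n=\tilde\alpha-\frac{T(\tilde\theta)}{\rho_{\tilde\theta}J}.
\ee

The idea behind Step 3 is the following. The drift changes an increment of size $u$ by a relative amount $h/u$. The part of this change which is produced after the jump is an unknown function of the landing point. The test function $\Phi_a$ is built so that this unknown function is integrated against a kernel centred at $X_{(j-1)h}$, wherever the path has moved in the meantime. The first order bias is therefore fixed before the earlier large increment $\Delta_jX$ occurs, and it is almost uncorrelated with the sign of that increment. The sensitivity $G(a_{ji})$ to the index, on the other hand, has this very sign, up to negligible exceptions. What survives is a bias of order $(h/b)^2$, which the choice of $b$ balances against the stochastic error $b^{\alpha/2}$.

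\section{Averaging of the drift}\label{s:av}

In this section and the next, all constants and all symbols $O_\P$, $o_\P$ are uniform in $\theta\in\Theta$ and $f\in\cB_K$. We write $\E_i$ for the conditional expectation given $\cF_{ih}$, and
\[
\e=h^{1-1/\alpha}
\]
for the ratio of drift to noise in one step. Let $p_t$, $P_t$ and $\cA$ be the density, the semigroup and the generator of $L$. We use the classical bounds (see \cite{Zol,BJ})
\be
\label{eq:p}
p_t(w)\asymp\frac{t}{(t^{1/\alpha}+|w|)^{1+\alpha}},\qquad
|p_t^{(k)}(w)|\lesssim\frac{p_t(w)}{(t^{1/\alpha}+|w|)^{k}},\qquad
|p_t(w)-t\nu(w)|\lesssim\frac{t^2}{|w|^{1+2\alpha}}.
\ee
They imply $\|p_t^{(k)}\|_1\lesssim t^{-k/\alpha}$, $\int|wp_t'(w)|\,dw\lesssim1$ and, for $x>0$, $\E(1\wedge L_h^2/x^2)\lesssim hx^{-\alpha}$ and
\be
\label{eq:mom}
\sup_{s\le h}\E\Big[\Big(1\wedge\frac{|L_s|}x\Big)\big(|L_s|^{\alpha-1}+\e\big)\Big]\lesssim\frac hx\ln\Big(2+\frac{x^\alpha}h\Big).
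\ee
Moreover, since $1<\alpha<2$,
\be
\label{eq:int}
\int_0^\infty\min\{t^{-1/\alpha},|w|t^{-2/\alpha}\}\,dt\lesssim|w|^{\alpha-1}.
\ee

\subsection{Transition densities}

Fix $t\le1-h$ and write $f_s=f(t+s,\cdot)$. For a family $q=(q_s)_{0<s\le h}$ of functions or finite measures put
\[
(Vq)_s(y)=-\int_0^s\!\!\int p'_{s-r}(y-z)f_r(z)\,q_r(z)\,dz\,dr .
\]
The next lemma is the perturbation argument of Bogdan and Jakubowski \cite{BJ} in the form we need.

\begin{lem}
\label{lem:q}
The operator $V$ has norm $O(\e)$ on bounded functions. The series $q(x,\cdot)=\sum_{k\ge0}V^kp(\cdot-x)$ satisfies
\be
\label{eq:q}
|q_s(x,y)-p_s(y-x)|\lesssim\e\,p_s(y-x),
\ee
and $q_s(X_t,\cdot)$ is the conditional density of $X_{t+s}$ given $\cF_t$. For Lipschitz $\varphi$ and $x=X_t$,
\be
\label{eq:duh}
\E[\varphi(X_{t+h}-X_t)\mid\cF_t]-\E\varphi(L_h)=\int_0^h\!\!\int q_s(x,x+w)f_s(x+w)P_{h-s}\varphi'(w)\,dw\,ds .
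\ee
\end{lem}

\begin{proof}
We have $|p_r'|\lesssim r^{-1/\alpha}p_r$ and $\int_0^hr^{-1/\alpha}dr\lesssim\e$. Hence $V$ has norm $O(\e)$ for the supremum norm and for the supremum over $s$ of the total variation norm. By the Chapman--Kolmogorov equation the same holds for the norm $\sup_{s,y}|q_s(y)|/p_s(y-x)$, which gives \eqref{eq:q}. It\^o's formula for $r\mapsto P_{s-r}\varphi(X_{t+r})$, $\varphi\in C_c^\infty$, shows that the conditional laws of $X_{t+s}$ solve $q=p(\cdot-X_t)+Vq$. Since $V$ is a contraction in total variation, they are given by the series. Integrating the equation against $\varphi(\cdot-x)$ yields \eqref{eq:duh}.
\end{proof}

\subsection{Even functions of the increments}

The following estimate is in the spirit of Davie \cite{Dav}. Its proof is a discrete version of the It\^o--Tanaka trick of \cite{FGP}.

\begin{lem}
\label{lem:av}
For all Borel functions $\phi_0,\dots,\phi_{n-1}$ bounded by $1$ and all $w\in\bR$
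\[
\Big\|h\sum_{j=0}^{n-1}\big[\phi_j(X_{jh}+w)-\phi_j(X_{jh})\big]\Big\|_2\lesssim|w|^{\alpha-1}+\e .
\]
\end{lem}

\begin{proof}
We may assume $|w|\le1$. Let $D_j=\phi_j(\cdot+w)-\phi_j$ and $U_j=h\sum_{j<k<n}P_{(k-j)h}D_k$. We have $\|P_tD_k\|\lesssim|w|t^{-1/\alpha}$ and $\|(P_tD_k)'\|\lesssim\min\{t^{-1/\alpha},|w|t^{-2/\alpha}\}$. Thus $\|U_j\|+\|U_j'\|\lesssim|w|^{\alpha-1}$ by \eqref{eq:int}. The functions $H_j=hD_j+U_j$ satisfy $P_hH_j=U_{j-1}$, so that
\[
h\sum_{j=0}^{n-1}D_j(X_{jh})=H_0(X_0)+\sum_{j=1}^{n-1}\big[H_j(X_{jh})-P_hH_j(X_{(j-1)h})\big].
\]
Each bracket has conditional mean $O(h\e+h|w|^{\alpha-1})$. To see this, use \eqref{eq:q} for $hD_j$ and $|\Delta_jX-\Delta_jL|\le Kh$ for $U_j$. Its conditional variance is $O(h^2+h|w|^{2\alpha-2})$, because $\E_{j-1}(1\wedge|\Delta_jX|^2)\lesssim h$. It remains to sum and to note that $\sqrt h\le\e$.
\end{proof}

\begin{prop}
\label{prop:even}
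Let $\varphi$ be even and Lipschitz, and let $\varphi^*(w)=\sup_{0<s\le h}|P_s\varphi'(w)|$. Then
\[
\Big\|\frac1n\sum_{i=1}^n\big[\varphi(\Delta_iX)-\varphi(\Delta_iL)\big]\Big\|_2\lesssim h^{3/2}\|\varphi'\|+h\sup_{s\le h}\E\big[\varphi^*(L_s)(|L_s|^{\alpha-1}+\e)\big].
\]
In particular, the left-hand side is $O(\e^2)$ if $\|\varphi'\|\lesssim h^{-1/\alpha}$.
\end{prop}

\begin{proof}
The summands are bounded by $Kh\|\varphi'\|$, so their martingale part contributes the first term. Their conditional means are given by \eqref{eq:duh}. By \eqref{eq:q}, replacing $q_s(x,x+w)$ with $p_s(w)$ costs $O(h\e\sup_s\E\varphi^*(L_s))$. The function $p_sP_{h-s}\varphi'$ is odd, so we may then replace $f_s(x+w)$ with $f_s(x+w)-f_s(x)$. Now apply Minkowski's inequality and Lemma \ref{lem:av} for each $s$ and $w$. The last claim follows from $\E|L_s|^{\alpha-1}\lesssim\e$ and $\sqrt h\le\e$.
\end{proof}

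Let $\varphi(w)=\cos(\xi w)$ with deterministic $\sqrt n\le\xi\lesssim n^{1/\alpha}$. Then $\varphi^*(w)\le\xi(1\wedge\xi|w|)$ and $h^{3/2}\xi\lesssim h\xi^{\alpha/2}$. The variable $\cos(\xi L_h)$ has mean $e^{-h\psi_\theta(\xi)}\asymp1$ and variance at most $2h\psi_\theta(\xi)$. Proposition \ref{prop:even} and \eqref{eq:mom} therefore give
\be
\label{eq:Psi}
\frac{\Psi_n(\xi)}{\psi_\theta(\xi)}=1+O_\P\Big(\xi^{-\alpha/2}+h\xi^{2-\alpha}\ln(2+n\xi^{-\alpha})\Big).
\ee

\subsection{The preliminary estimators and the upper bound for $\alpha\ge4/3$}\label{s:large}

By \eqref{eq:Psi}, $\alpha_n(\sqrt n)-\alpha=O_\P(n^{-1/4})$. Hence $|\alpha'-\alpha|\le1/\ln n$ with probability tending to one. On this event $\alpha'$ takes at most three values, and we may treat it as deterministic. Step 2 is then used only if $\alpha\ge4/3-2/\ln n$, and Step 3 only if $\alpha<4/3$.

In Step 2 we have $\xi\asymp n^{1/\alpha}$ and $\e^2\lesssim n^{-1/2}$, so the error in \eqref{eq:Psi} is $O_\P(n^{-1/2})$. Since $\eta_2=\alpha^{-1}\ln(h\psi_\theta(\xi))-\ln\xi$ and $h\psi_\theta(\xi)\asymp1$, we get $\tilde\eta-\eta=O_\P(n^{-1/2})$. In Step 3 we have $\xi\asymp n^{2/(4-\alpha)}\le n^{1/\alpha}$, and the error in \eqref{eq:Psi} is $O_\P(n^{-\alpha/(4-\alpha)}\ln n)$. Another logarithm is lost in $\sigma_n(\xi)$, so that
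\[
\tilde\theta-\theta=O_\P(e_n),\qquad e_n=n^{-\alpha/(4-\alpha)}\ln^2n .
\]
In both cases the error has the order of the mesh used for rounding. Outside an event of arbitrarily small probability, $\tilde\eta$ and $\tilde\theta$ thus take a bounded number of values. It is therefore enough to analyse \eqref{eq:newton} and \eqref{eq:est} for \emph{deterministic} $\tilde\eta=\eta+O(n^{-1/2})$ and $\tilde\theta=\theta+O(e_n)$. This is Le Cam's discretisation device, see \cite[Section 5.7]{vdV}.

Consider Step 2. For $\sigma=1$ it is known (see \cite{DuM,BM}) that, locally uniformly in $\alpha$,
\[
|\partial_\alpha^i\partial_w^kp_1(w)|\lesssim(1+|w|)^{-k}\ln^i(2+|w|)\,p_1(w).
\]
Consequently the components of $\nabla_\eta\ell_{\tilde\eta}$ are even functions with Lipschitz constant $O(h^{-1/\alpha})$. By Proposition \ref{prop:even}, replacing $\Delta_iX$ with $\Delta_iL$ in \eqref{eq:newton} costs $O_\P(\e^2)$. The same bound shows that the first three $\eta$-derivatives of $\ell$ near the true parameter are $O(\ln^3(2+h^{-1/\alpha}|w|))$. Taylor's formula and the law of large numbers give
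\[
\hat\eta-\eta=I(\alpha)^{-1}\frac1n\sum_{i=1}^n\nabla_\eta\ell_\eta(\Delta_iL)+o_\P(n^{-1/2})+O_\P(\e^2).
\]
The summands are independent and centred with covariance $I(\alpha)$, and their common law does not depend on $n$. This proves Theorem \ref{thm:upper} whenever Step 2 is used. For fixed $\alpha>4/3$ we have $\e^2=o(n^{-1/2})$, and Theorem \ref{thm:eff} follows.

\section{Upper bound for $\alpha<4/3$}\label{s:small}

Let $\alpha<4/3$ and let $\tilde\theta=\theta+O(e_n)$ be deterministic. Put $\rho=\rho_\theta\asymp hu^{-\alpha}$ and $\gamma=h/b$. The definitions give
\be
\label{eq:scales}
b\gtrsim h^{1/\alpha},\qquad mh\asymp b^\alpha,\qquad m\rho\asymp(\ln n)^{-\alpha},\qquad \gamma^2\asymp\sqrt{mh}\asymp n^{-r(\alpha)},\qquad e_n+n^{-1/4}\lesssim\gamma .
\ee
In particular $\e\lesssim u^{\alpha-1}$, that is, $\rho\e\lesssim h/u$. Remainders will be measured by the function
\[
k(w)=\frac\rho u\Big(\rho+\Big(1\wedge\frac{|w|}u\Big)\Big).
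\]
By \eqref{eq:mom} it satisfies
\be
\label{eq:k}
h\sup_{s\le h}\E\big[k(L_s)(|L_s|^{\alpha-1}+\e)\big]+h\rho^2u^{\alpha-2}\lesssim\rho\,\frac{h^2}{u^2}\ln n\lesssim\rho\gamma^2 .
\ee

\subsection{One large increment}

We first show that after a large jump the drift modifies the density through a function of the landing point alone.

\begin{lem}
\label{lem:far}
In the setting of Lemma \ref{lem:q} there is a function $\omega_s(y)=O(h)$, not depending on $x$, such that
\[
q_s(x,x+w)=p_s(w)+\nu(w)\,\omega_s(x+w)+O(h^2u^{-2-\alpha}),\qquad|w|\ge u .
\]
\end{lem}

\begin{proof}
Let $\tau_s(y)=s$, and let $\omega$ be the bounded solution of $\omega=V(\tau+\omega)$, so that $\|\omega\|\lesssim h$. Fix $x$ and write $p$ and $q$ for $p(\cdot-x)$ and $q(x,\cdot)$. Choose $\vartheta:\bR\to[0,1]$ with Lipschitz constant $2/u$, such that $\vartheta(y)=0$ for $|y-x|\le u/2$ and $\vartheta(y)=1$ for $|y-x|\ge u$. Put $N=\vartheta\,\nu(\cdot-x)$ and $E=h^2u^{-2-\alpha}$. We need three estimates in the supremum norm.

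First, $\vartheta Vq-V(\vartheta q)=O(E)$. Indeed, this difference is bounded by
\[
K\int_0^s\!\!\int q_r(z)\,|\vartheta(y)-\vartheta(z)|\,|p'_{s-r}(y-z)|\,dz\,dr .
\]
For $|z-x|\ge u/4$ we use $q_r(z)\lesssim hu^{-1-\alpha}$ and $\int|wp'_{s-r}(w)|\,dw\lesssim1$. For $|z-x|<u/4$ the integrand vanishes unless $|y-z|\ge u/4$. In that case $|p'_{s-r}(y-z)|\lesssim hu^{-2-\alpha}$, and $q_r$ has bounded mass.

Second, $N$ has Lipschitz constant $O(u^{-2-\alpha})$ and $\|\tau+\omega\|\lesssim h$. Using $\int|wp_r'(w)|\,dw\lesssim1$ again, we get $N\omega=NV(\tau+\omega)=V(N\tau+N\omega)+O(E)$.

Third, the last bound in \eqref{eq:p} gives $V(\vartheta p-N\tau)=O(\e h^2u^{-1-2\alpha})=O(E)$.

Since $q-p=Vq$, the bounded function $D=\vartheta(q-p)-N\omega$ satisfies $D=VD+O(E)$. Hence $D=O(E)$.
\end{proof}

\begin{lem}
\label{lem:one}
There are deterministic functions $H_i(y)=O(\rho\gamma)$ and $\kappa_s(a,w)$ with the following properties.

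\noindent 1. We have $|\kappa_s(a,w)|+|\partial_a\kappa_s(a,w)|\lesssim k(w)p_s(w)$.

\noindent 2. The integral $\mu(a)=\int\kappa_s(a,w)\,dw$ does not depend on $s$, is even, vanishes for $|a|\ge4$, and is $O(\rho^2/u)$.

\noindent 3. For $x=X_{(i-1)h}$, any $\cF_{(i-1)h}$-measurable $y$ and $a=(x-y)/u$,
\be
\label{eq:one}
\E_{i-1}\Phi_a(\Delta_iX/u)-M_\theta(a)=\zeta(a)H_i(y)+R_i(y,x)+O(\rho\gamma^2),
\ee
where, with $f_s=f((i-1)h+s,\cdot)$,
\[
R_i(y,x)=\int_0^h\!\!\int\kappa_s\Big(\frac{x-y}u,w\Big)f_s(x+w)\,dw\,ds .
\]
\end{lem}

\begin{proof}
Let $\varphi(w)$ be defined as $\Phi_a(w/u)$, but with $\alpha$ in place of $\tilde\alpha$. The difference of the two functions vanishes on $[-u,u]$ and has Lipschitz constant $O(e_n/u)$. Since $|\Delta_iX-\Delta_iL|\le Kh$, it contributes $O(e_n\gamma\P(|L_h|\ge u/2))=O(\rho\gamma^2)$ to the left-hand side of \eqref{eq:one}. So we may work with $\varphi$. Its decisive property is
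\be
\label{eq:key}
\nu(w)\varphi'(w)=c_\theta u^{-2-\alpha}\zeta(a)\,g\Big(\frac{x+w-y}u\Big).
\ee
In particular $\cA\varphi'(0)=\int\nu\varphi'=0$. By scaling, $\|\cA\varphi'\|\lesssim u^{-1-\alpha}$, $\|\cA\varphi''\|\lesssim u^{-2-\alpha}$ and $\|\cA^2\varphi'\|\lesssim u^{-1-2\alpha}$. From $P_r\varphi'-\varphi'=r\cA\varphi'+O(r^2\|\cA^2\varphi'\|)$ we obtain
\be
\label{eq:Pk}
|P_r\varphi'(w)-\varphi'(w)|\lesssim k(w),\qquad r\le h .
\ee
Define
\[
\kappa_s(a,\cdot)=p_sP_{h-s}\varphi'-s\nu\varphi'=p_s(P_{h-s}\varphi'-\varphi')+(p_s-s\nu)\varphi' .
\]
On the support of $\varphi'$ we have $|p_s-s\nu|\lesssim\rho p_s$, so $|\kappa_s|\lesssim kp_s$. The function $\partial_a\varphi$ obeys the same bounds as $\varphi$, and $\int\nu\,\partial_a\varphi'=0$ as well. This proves the first claim. Next, $\mu(a)=P_h\varphi'(0)=O(k(0))$, and $\mu$ is even because $\Phi'_{-a}(-w)=\Phi'_a(w)$. This proves the second claim.

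In \eqref{eq:duh} we write, with $q_s=q_s(x,x+w)$,
\[
q_sP_{h-s}\varphi'=\kappa_s+s\nu\varphi'+(q_s-p_s)\varphi'+(q_s-p_s)(P_{h-s}\varphi'-\varphi').
\]
The first term produces $R_i$. The last contributes $O(h\e\sup_s\E k(L_s))=O(\rho\gamma^2)$ by \eqref{eq:q}, \eqref{eq:Pk} and \eqref{eq:k}. In the third term, Lemma \ref{lem:far} allows us to replace $q_s-p_s$ with $\nu(w)\omega_s(x+w)$ at the cost $O(h^3u^{-2-\alpha})=O(\rho\gamma^2)$. By \eqref{eq:key} the two middle terms then give $\zeta(a)H_i(y)$, where
\[
H_i(y)=c_\theta u^{-1-\alpha}\int_0^h\!\!\int g(z)\big(s+\omega_s(y+uz)\big)f_s(y+uz)\,dz\,ds=O(h^2u^{-1-\alpha})=O(\rho\gamma).
\]
\end{proof}

\subsection{The weights}

Let $W^0_{ji}$ and $a^0_{ji}$ be defined as $W_{ji}$ and $a_{ji}$, with $L$ in place of $X$. Let $\pi_l$ be the $l$-fold convolution of the even sub-probability density $\zeta(\cdot/b)p_h$, and let $\pi_0$ be the unit mass at $0$. We shall use the representation of $L$ as a standard Brownian motion run with an independent $\frac\alpha2$-stable subordinator $S$. The centred Gaussian density with variance $S$ is denoted by $\mathfrak n_S$.

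\begin{lem}
\label{lem:pi}
For $1\le l\le m$ we have $\int\pi_l\gtrsim1$, $\int e^{|z|/b}\pi_l(z)\,dz\lesssim1$, $\|\pi_l'\|_1\lesssim(lh)^{-1/\alpha}$ and $\|\pi_l''\|_1\lesssim(lh)^{-2/\alpha}$.
\end{lem}

\begin{proof}
Since $hb^{-\alpha}\asymp1/m$, we have $\int\pi_1\ge e^{-C/m}$ and $\int e^{\pm z/b}\pi_1(z)\,dz=\int\cosh(z/b)\pi_1(z)\,dz\le1+C/m$. This gives the first two claims.

Given $S$, write $\Delta_iL=Y_i+\lambda_iL_{lh}$ for $i\le l$, where $\lambda_i=\Delta_iS/S_{lh}$. The vector $(Y_i)$ is conditionally independent of $L_{lh}$, so that
\[
\pi_l(z)=\E\Big[\mathfrak n_{S_{lh}}(z)\prod_{i\le l}\zeta\Big(\frac{Y_i+\lambda_iz}b\Big)\Big].
\]
As $\sum\lambda_i=1$, the $r$-th derivative of the product is $O(b^{-r})$. Hence $\|\pi_l^{(r)}\|_1\lesssim\E(S_{lh}^{-1/2}+b^{-1})^r\lesssim(lh)^{-r/\alpha}$ for $r=1,2$.
\end{proof}

\begin{lem}
\label{lem:W}
We have $\E_{j-1}|W_{ji}|\lesssim\rho$, $\ \E_{j-1}[W_{ji}\zeta(a_{ji})]=O(\rho\gamma)$ and $\E_{j-1}[W_{ji}G(a_{ji})]\gtrsim\rho$.
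\end{lem}

\begin{proof}
The first claim follows from $\P(|L_h|\ge u/2)\lesssim\rho$. The values $\chi(\Delta_jX/u)$ and $\chi(\Delta_jL/u)$ differ only if $|\Delta_jL|$ lies within $Kh$ of $u$ or $2u$, which has probability $O(\rho\gamma)$. Further,
\be
\label{eq:zeta}
|\zeta(\Delta_lX/b)-\zeta(\Delta_lL/b)|\lesssim\gamma\,\bI_{\{|\Delta_lL|>2b\}},\qquad\P(|\Delta_lL|>2b)\lesssim1/m .
\ee
Therefore $\E_{j-1}|W_{ji}-W^0_{ji}|\lesssim\rho\gamma$. Let $A=\{|L_{(i-1)h}-L_{jh}|\le u/4\}$. By Lemma \ref{lem:pi} and \eqref{eq:scales},
\[
\E|W^0_{ji}|\asymp\rho,\qquad \E\big[|W^0_{ji}|(1-\bI_A)\big]\lesssim\rho e^{-u/(4b)}=\rho n^{-1/4}\lesssim\rho\gamma .
\]
On $A$ we have $|a_{ji}-\Delta_jL/u|\le1/4+Kmh/u\le1/2$. If also $W^0_{ji}\ne0$, then $1/2\le|a_{ji}|\le5/2$ and $a_{ji}$ has the sign of $W_{ji}^0$. Thus $W^0_{ji}\zeta(a_{ji})=W^0_{ji}$ and $W^0_{ji}G(a_{ji})\ge G(1/2)|W^0_{ji}|$ on $A$. Since $\E_{j-1}W^0_{ji}=0$ by symmetry, the other two claims follow.
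\end{proof}

\subsection{The remainder}

The term $R_i$ in \eqref{eq:one} is not small enough pointwise, but it is on average.

\begin{lem}
\label{lem:R}
We have $\big\|\sum_{j,i}\E_{j-1}[W_{ji}R_i(X_{(j-1)h},X_{(i-1)h})]\big\|_2\lesssim nm\rho^2\gamma^2$.
\end{lem}

\begin{proof}
Step 1. We remove the drift between the two increments. Fix $j$, $i$ and $y=X_{(j-1)h}$, and put $R=R_i(y,\cdot)$ and $U_l=\pi_l*R$. Lemma \ref{lem:one} and \eqref{eq:k} give $\|R\|\lesssim\rho\gamma$ and $\e\|R\|\lesssim\rho\gamma^2$. For $l\ge1$,
\[
U_l'(x)=\int_0^h\!\!\int f_s(z)\int\pi_l'(x-z+w)\,\kappa_s\Big(\frac{z-w-y}u,w\Big)\,dw\,dz\,ds .
\]
Compare the innermost integrand with $\pi_l'(x-z)\kappa_s(\frac{z-y}u,w)$, whose $w$-integral is $\pi_l'(x-z)\mu(\frac{z-y}u)$. This yields
\[
\|U_l'\|\lesssim\frac{h\rho^2}u\|\pi_l'\|_1+\int_0^h\!\!\int k(w)p_s(w)\Big[\|\pi_l'(\cdot+w)-\pi_l'\|_1+\Big(1\wedge\frac{|w|}u\Big)\|\pi_l'\|_1\Big]dw\,ds .
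\]
By Lemma \ref{lem:pi} and \eqref{eq:int}, $h\sum_{l=1}^m\|\pi_l'\|_1\lesssim u^{\alpha-1}$ and $h\sum_{l=1}^m\|\pi_l'(\cdot+w)-\pi_l'\|_1\lesssim|w|^{\alpha-1}$. As $(1\wedge|w|/u)u^{\alpha-1}\le|w|^{\alpha-1}$, the bound \eqref{eq:k} shows that
\be
\label{eq:U}
h\sum_{l=1}^m\|U_l'\|\lesssim\rho\gamma^2 .
\ee
For $j<d<i$ and $l=i-1-d$ we have
\[
\Big|\E_{d-1}\big[\zeta(\Delta_dX/b)U_l(X_{dh})\big]-U_{l+1}(X_{(d-1)h})\Big|\lesssim
\begin{cases}\e\|R\|,&l=0,\\ h\|U_l'\|+\gamma\|R\|/m,&l\ge1.\end{cases}
\]
The first case follows from \eqref{eq:q}, and the second from \eqref{eq:zeta} and $|\Delta_dX-\Delta_dL|\le Kh$. Multiply the differences by $W_{jd}$, take $\E_{j-1}$ and sum over $d$. The sum telescopes, and by \eqref{eq:U}
\[
\E_{j-1}[W_{ji}R(X_{(i-1)h})]=\E_{j-1}\big[\chi(\Delta_jX/u)U_{i-1-j}(X_{jh})\big]+O(\rho^2\gamma^2).
\]
Another application of \eqref{eq:q}, with error $O(\rho\e\|R\|)$, turns the right-hand side into $\bar R_{ji}(X_{(j-1)h})+O(\rho^2\gamma^2)$. Here
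\[
\bar R_{ji}(y)=\E\big[W^0_{ji}R_i(y,y+ua^0_{ji})\big]
\]
is a deterministic function.

Step 2. We average over the starting point. By symmetry $\E[W^0_{ji}\mu(a^0_{ji})]=0$. Omitting the indices, we can therefore write
\begin{align*}
\bar R_{ji}(y)={}&\int_0^h\E\Big[W^0\int\kappa_s(a^0,w)\big(f_s(y+ua^0+w)-f_s(y+ua^0)\big)\,dw\Big]ds\\
&+\int_0^h\E\Big[W^0\mu(a^0)\big(f_s(y+ua^0)-f_s(y)\big)\Big]ds .
\end{align*}
For a fixed lag $i-j$ the law of $(W^0,a^0)$ does not depend on $j$. Insert $y=X_{(j-1)h}$ in this deterministic function and sum over $j$. We apply Minkowski's inequality, and Lemma \ref{lem:av} for each value of $s$, $w$ and $a^0$. The $L^2$-norm of the sum is then at most a constant times
\[
n\rho\Big(h\sup_{s\le h}\E\big[k(L_s)(|L_s|^{\alpha-1}+\e)\big]+h\rho^2u^{\alpha-2}\Big)\lesssim n\rho^2\gamma^2 .
\]
Summation over the $m$ lags finishes the proof.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:upper}}

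Write $T(\theta)=\sum_jZ_j$ and $\rho J=\sum_jZ_j'$, where $Z_j$ and $Z_j'$ collect the terms with first index $j$. We apply \eqref{eq:one} with $y=X_{(j-1)h}$. The factor $H_i(y)=O(\rho\gamma)$ is $\cF_{(j-1)h}$-measurable, so Lemmas \ref{lem:W} and \ref{lem:R} give
\[
\sum_j\E_{j-1}Z_j=O_\P(nm\rho^2\gamma^2),\qquad\sum_j\E_{j-1}Z_j'\gtrsim nm\rho^2 .
\]

To control the fluctuations, split the indices $j$ into consecutive blocks of length $m$, the last one possibly shorter. The sums of $Z_j-\E_{j-1}Z_j$ over the even blocks are martingale differences, and so are those over the odd blocks. Since $M_\theta=O(\rho)$,
\[
|Z_j|+|Z_j'|\lesssim\bI_{\{|\Delta_jL|\ge u/2\}}\sum_{i=j+1}^{j+m}\big(\bI_{\{|\Delta_iL|\ge u/2\}}+\rho\big).
\]
Each centred block sum is thus $O(1+N^2)$, where $N$ counts the increments with $|\Delta_lL|\ge u/2$ among $2m$ consecutive ones. This variable is binomial with bounded mean. Consequently $\|\sum_j(Z_j-\E_{j-1}Z_j)\|_2\lesssim\sqrt{n/m}$, and the same holds for $Z'$. By \eqref{eq:scales}, $\sqrt{n/m}\asymp nm\rho^2\gamma^2(\ln n)^{2\alpha}$. We conclude that
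\be
\label{eq:TJ}
T(\theta)=O_\P(nm\rho^2\gamma^2\ln^3n),\qquad\frac{nm\rho}{J}=O_\P(1),\qquad\sum_{j,i}|W_{ji}|=O_\P(nm\rho).
\ee

It remains to compare $T(\tilde\theta)$ with $T(\theta)$. Write $\Phi_a'(w)=\int e^{\iu\lambda w}\phi_a(\lambda)\,d\lambda$, where $(\phi_a)$ is bounded in the Schwartz space. With $x_\theta=h\psi_\theta(\lambda/u)$ we have
\[
M_\theta(a)=\int\frac{\phi_a(\lambda)}{\iu\lambda}(e^{-x_\theta}-1)\,d\lambda
=h\int\Phi_a(w/u)\nu(w)\,dw+\int\frac{\phi_a(\lambda)}{\iu\lambda}(e^{-x_\theta}-1+x_\theta)\,d\lambda .
\]
On the segment from $\theta$ to $\tilde\theta$ the gradient of the last integral in the parameter is $O(\rho^2\ln n)$. We integrate the preceding term by parts and use $\int g(z)(z-a)\,dz=0$. It equals
\[
\rho_\theta\,\zeta(a)\int g(w+a)\,w|w|^{\tilde\alpha-\alpha}\,dw=\rho_\theta\big[(\tilde\alpha-\alpha)G(a)+O(e_n^2)\big],
\]
and the corresponding term of $M_{\tilde\theta}$ vanishes. As $\rho_\theta/\rho_{\tilde\theta}=1+O(e_n\ln n)$, we obtain
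\[
M_\theta(a)-M_{\tilde\theta}(a)=\rho_{\tilde\theta}(\tilde\alpha-\alpha)G(a)+O\big(\rho(e_n^2+\rho e_n)\ln n\big).
\]
Together with \eqref{eq:est} and \eqref{eq:TJ} this gives
\[
\hat\alpha_n-\alpha=O_\P\big(\gamma^2\ln^3n+e_n^2\ln n+\rho e_n\ln n\big).
\]
The second term is $o(\gamma^2)$. The third is $O(\gamma^2\ln^3n)$, because $\rho\lesssim n^{-(4-3\alpha)/(4+\alpha)}$ and
\[
\frac{4-3\alpha}{4+\alpha}+\frac\alpha{4-\alpha}-\frac{2\alpha}{4+\alpha}=\frac{2(4-3\alpha)(2-\alpha)}{16-\alpha^2}\ge0 .
\]
Since $\gamma^2\asymp n^{-r(\alpha)}$, Theorem \ref{thm:upper} is proved.

\section{Lower bound}\label{s:lower}

We use the method of two fuzzy hypotheses \cite[Section 2.7]{Tsy}. As in Jacod and Reiss \cite{JR}, the two laws of the increments are compared through their characteristic functions. The auxiliary notation of sections \ref{s:est} and \ref{s:small} is no longer in force.

\subsection{Reduction to a single increment}\label{s:red}

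Write $\alpha=\alpha_0$. We multiply time by $n$ and space by $(\sigma_0h^{1/\alpha})^{-1}$. The process is then observed at the times $0,1,\dots,n$, the noise has exponent $|\lambda|^\alpha$, and the drift has to be bounded by $K_0\e$, where $K_0=K/\sigma_0$ and $\e=h^{1-1/\alpha}$. Put $\delta=n^{-r(\alpha)}$. Let $v=1$ if $\alpha\ge4/3$, and
\[
v=\e/\sqrt\delta=n^{(4-3\alpha)/(\alpha(4+\alpha))}\quad\text{if }\alpha<4/3 .
\]
In both cases $n\delta^2v^{-\alpha}=1$ and $\delta\le v^{-2}$. For $0\le d\le\delta$ consider the stable exponent
\[
\psi_d(\lambda)=|\lambda|^\alpha(e^{c_*}v|\lambda|)^d,
\]
where $c_*$ is the constant in \eqref{eq:e} below. Let $p^d$ be the density with Fourier transform $e^{-\psi_d}$. Since $\delta\ln n\to0$, in the original units $\psi_d$ corresponds to a parameter with index $\alpha+d$ which tends to $\theta_0$.

Let $\cH$ be the Sobolev space $H^{(1+\alpha)/2}(\bR)$. It is an algebra, and it contains $H^2$ and $W^{2,1}$ continuously because $(1+\alpha)/2<3/2$. If $q^0$ and $q^1$ are probability densities with $q^0\ge p^0/2$, then
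\be
\label{eq:hell}
\int\big(\sqrt{q^0}-\sqrt{q^1}\big)^2\lesssim\int(q^0-q^1)^2(1+|y|)^{1+\alpha}\,dy\asymp\|\hat q^0-\hat q^1\|_\cH^2 .
\ee
Suppose that for $d=2c\delta$, with $c$ small, we can choose admissible random drifts, independent of the noise, with the following property. Under the exponents $\psi_0$ and $\psi_d$ the increments are i.i.d.\ with densities $q^0\ge p^0/2$ and $q^1$ respectively, and
\be
\label{eq:goal}
\|\hat q^0-\hat q^1\|_\cH\lesssim d\,v^{-\alpha/2}
\ee
with a constant independent of $c$. By \eqref{eq:hell} the laws of the two samples are at total variation distance $O(\sqrt n\,dv^{-\alpha/2})=O(c)$, which is at most $1/2$ for small $c$. Every estimator then errs by at least $d/2$ with probability at least $1/4$ under one of the two mixtures, and Theorem \ref{thm:lower} follows.

Computing the $W^{2,1}$-norm shows that
\be
\label{eq:dd}
\|\partial_d^je^{-\psi_d}\|_\cH\lesssim(1+\ln v)^j,\qquad j=0,1,2 .
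\ee
For $\alpha\ge4/3$ the zero drift therefore satisfies \eqref{eq:goal}. From now on $\alpha<4/3$.

\subsection{An oscillating drift}

Fix a smooth function $\beta\not\equiv0$, supported in $(0,1)$, with $|\beta|\le1$ and $\beta(1-t)=-\beta(t)$. For $k>0$, $\tau\in(0,1]$ and $s\in\bR$ consider on $[0,1]$ the drift
\be
\label{eq:osc}
f(t,x)=\frac sk\,\beta\Big(\frac t\tau\Big)\cos(kx+U),
\ee
where $U$ is uniform on $[0,2\pi]$ and independent of $L$. The law of $X_1-X_0$, averaged over $U$, does not depend on $X_0$. Put
\[
B(z)=\iint_{0<r<t<1}\beta(r)\beta(t)e^{-(t-r)z}\,dr\,dt .
\]
Since $\int\beta=0$, we have $B(0)=0$ and $B'(0)=\int_0^1(\int_0^x\beta)^2dx>0$.

\begin{lem}
\label{lem:osc}
There is $s_0>0$ such that for $|s|\le s_0$ and the exponent $\psi_d$, the increment $X_1-X_0$ has a density $q_s$ with
\[
|q_s-p^d|\lesssim s^2p^d,\qquad|q_s-p^d-s^2w^d_{k,\tau}|\lesssim s^4p^d ,
\]
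uniformly in $k$, $\tau$ and $d$. Here
\be
\label{eq:w}
\hat w^d_{k,\tau}(\lambda)=-\frac{e^{-\psi_d(\lambda)}}{4k^2}\sum_\pm\lambda(\lambda\pm k)\,\tau^2B\big(\tau[\psi_d(\lambda\pm k)-\psi_d(\lambda)]\big).
\ee
\end{lem}

\begin{proof}
We extend $q_s$ to complex $s$. Condition on $U$ and on the subordinator $S$, and write $L_t=Y_t+(S_t/S_1)L_1$. Then $L_1$ has the density $\mathfrak n_{S_1}$ and is independent of $Y$. With $Y^*=\sup_{t\le 1}|Y_t|$, the variable $Y^*/\sqrt{S_1}$ is dominated by the maximal modulus of a Brownian bridge. We have $X_1-X_0=L_1+D_1(s,L_1)$, where
\[
D_t(s,z)=\frac sk\int_0^t\beta\Big(\frac r\tau\Big)\cos\Big(k\Big[Y_r+\frac{S_r}{S_1}z+D_r(s,z)\Big]+U\Big)\,dr .
\]
For small complex $s$ and $|\mathrm{Im}\,z|<1/k$, Picard iteration gives a solution which is holomorphic in $(s,z)$ and satisfies $|D_t|\le|s|\cosh(2)/k$. By Cauchy's estimate, $|\partial_zD_1|\lesssim|s|$ for $|\mathrm{Im}\,z|\le1/(2k)$. If $Y$ and $z$ are replaced by $0$, the antisymmetry of $\beta$ makes the solution retrace its path, so that it vanishes at time $1$. Comparing with this solution by Gronwall's lemma, we get
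\be
\label{eq:D}
|D_1(s,z)|\lesssim|s|(Y^*+|z|).
\ee

For real $y$, the contraction principle gives a unique solution $z=z(s,y)$ of $z+D_1(s,z)=y$ in the strip $|\mathrm{Im}\,z|\le1/(2k)$, and this solution is holomorphic in $s$. For real $s$ a change of variables yields
\[
q_s(y)=\E\,\frac{\mathfrak n_{S_1}(z(s,y))}{1+\partial_zD_1(s,z(s,y))}.
\]
By \eqref{eq:D}, $|z-y|\lesssim|s|(Y^*+|y|)$. If $s_0$ is small, then for all complex $|s|\le2s_0$
\[
\mathrm{Re}\,z^2\ge y^2/2-3|z-y|^2\ge y^2/4-(Y^*)^2 .
\]
The integrand is therefore bounded by $2\,\mathfrak n_{S_1}(y/2)\exp((Y^*)^2/(2S_1))$. The maximal modulus of a Brownian bridge exceeds $x$ with probability at most $2e^{-2x^2}$. It follows that $q_s(y)$ is holomorphic in $|s|<2s_0$, with $|q_s(y)|\lesssim p^d(y/2)\lesssim p^d(y)$. The shift $U\mapsto U+\pi$ shows that it is even in $s$. Cauchy's estimates now give both bounds, with $w^d_{k,\tau}$ the coefficient of $s^2$.

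To identify this coefficient, expand $D_t(s,L_1)=sD_t^{(1)}+s^2D_t^{(2)}+\dots$, where
\[
D^{(1)}_t=\frac1k\int_0^t\beta(r/\tau)\cos(kL_r+U)\,dr,\qquad D^{(2)}_1=-\int_0^1\beta(t/\tau)\sin(kL_t+U)D^{(1)}_t\,dt .
\]
Then $\hat w^d_{k,\tau}(\lambda)=\E\, e^{\iu\lambda L_1}\big[\iu\lambda D_1^{(2)}-\lambda^2(D_1^{(1)})^2/2\big]$. After averaging over $U$ this becomes
\[
-\frac1{4k^2}\sum_\pm\lambda(\lambda\pm k)\iint_{r<t}\beta(r/\tau)\beta(t/\tau)\,\E\, e^{\iu\lambda L_1\pm\iu k(L_t-L_r)}\,dr\,dt,
\]
which is \eqref{eq:w}.
\end{proof}

\subsection{Mixing over frequencies}

If $B$ is replaced by its linear part, then $\hat w^0_{k,\tau}$ becomes a negative multiple of $e^{-|\lambda|^\alpha}k^\alpha\Lambda(\lambda/k)$, where
\[
\Lambda(x)=\sum_\pm x(x\pm1)\big(|x\pm1|^\alpha-|x|^\alpha\big).
\]
This function is even and of class $C^2$. With $a_0=\alpha(\alpha+1)$ and suitable coefficients, the binomial series gives
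\be
\label{eq:Lam}
\Lambda(x)=\sum_{j\ge1}c_jx^{2j}-2|x|^{2+\alpha}\quad(|x|<1),\qquad
\Lambda(x)=a_0|x|^\alpha+\sum_{j\ge1}a_j|x|^{\alpha-2j}\quad(|x|>1).
\ee
Hence there is a constant $c_*$ such that
\be
\label{eq:e}
|x|^\alpha\int_0^{|x|}\Lambda(y)y^{-1-\alpha}\,dy=a_0|x|^\alpha(\ln|x|+c_*)+E(x),
\ee
where $E$, $E'$ and $E''$ are $O(|x|^{\alpha-2})$ at infinity. They are square integrable there, since $\alpha<3/2$. Away from $0$ the function $E$ is $C^2$, and near $0$ it differs from $-a_0|x|^\alpha(\ln|x|+c_*)$ by a $C^2$-function. Thus $E\in W^{2,1}+H^2\subset\cH$. Substituting $y=|\lambda|/k$ we obtain
\be
\label{eq:main}
\int_{1/v}^\infty k^\alpha\Lambda(\lambda/k)\,\frac{dk}k=a_0\,\partial_d\psi_d(\lambda)\big|_{d=0}+v^{-\alpha}E(v\lambda),\qquad\|v^{-\alpha}E(v\,\cdot)\|_\cH\lesssim v^{-\alpha/2}.
\ee
So a scale invariant mixture of oscillating drifts acts like a derivative in the index. The next lemma disposes of the high frequencies and of the nonlinear part of $B$. Put $R=v^{1/100}$.

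\begin{lem}
\label{lem:mix}
There is a signed measure $M$ on pairs $(k,\tau)$ with $1/v\le k\lesssim R$ and $0<\tau\le1$ such that
\be
\label{eq:M}
\int d|M|\lesssim R^9,\qquad\int(vk)^{-2}\,d|M|\lesssim1,\qquad
\Big\|\int\hat w^0_{k,\tau}\,dM-\partial_de^{-\psi_d}\big|_{d=0}\Big\|_\cH\lesssim v^{-\alpha/2}.
\ee
For all such pairs and $0\le d\le\delta$ we also have $\|\partial_d\hat w^d_{k,\tau}\|_\cH\lesssim vR^8$.
\end{lem}

\begin{proof}
Step 1. We bound expressions of the form \eqref{eq:w}. Let
\[
y=\lambda(\lambda\pm k),\qquad z=\psi_d(\lambda\pm k)-\psi_d(\lambda),\qquad Z=kR(1+|\lambda|).
\]
For $l=1,2,3$ we have $|\psi_d^{(l)}(\lambda)|\lesssim|\lambda|^{1-l}(1+|\lambda|)$. Distinguishing the cases $|\lambda|\le2k$ and $|\lambda|>2k$, we deduce for the $\lambda$-derivatives of $z$ that
\[
|z|+(|\lambda|+k)|z'|+|y||z''|\lesssim k(1+k+|\lambda|)\lesssim Z .
\]
For smooth $F$ and $l\le2$ the product rule then gives, almost everywhere,
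\be
\label{eq:F}
\big|\partial_\lambda^l\big(e^{-\psi_d}yF(z)\big)\big|\lesssim R^2(1+|\lambda|)^4e^{-\psi_d}\big(|F(z)|+Z|F'(z)|+Z^2|F''(z)|\big).
\ee
Every derivative of $B$ is $O(e^{z_-})$ on the real line, where $z_-=\max\{-z,0\}$. Below we only use pairs with $\tau k\le1$, and the words `such pairs' in the lemma refer to the pairs charged by $M$. For them, convexity of $\psi_d$ gives $\tau z_-\le\tau k|\psi_d'(\lambda)|\lesssim1+|\lambda|$. As $\alpha>1$, the factor $e^{\tau z_-}$ and all powers of $|\lambda|$ are absorbed by $e^{-\psi_d}$ upon integration.

Now take $F=\tau^2B(\tau\,\cdot)$, so that $|F(z)|\lesssim Ze^{\tau z_-}$. The functions $\partial_d\psi_d$ and $\partial_dz$ satisfy the bounds stated for $\psi_d$ and $z$, with an additional factor $\ln v$. For the $d$-derivative of $e^{-\psi_d}yF(z)$ we therefore get \eqref{eq:F} with a higher power of $1+|\lambda|$, and with $(Z+Z^3)e^{\tau z_-}\ln v$ in place of the last bracket. Since $k\lesssim R$,
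\[
\|\partial_d\hat w^d_{k,\tau}\|_{W^{2,1}}\lesssim k^{-2}R^2\cdot kR^5\ln v\lesssim vR^8 .
\]

Step 2. We remove the frequencies much larger than $R$. Let $N=400$. Choose $\gamma_1,\dots,\gamma_{N+1}$ such that
\[
\sum_i\gamma_i\,i^{-q}=\frac1q\quad\text{for }q\in\{2\}\cup\{2j-\alpha:1\le j\le N\}.
\]
This generalised Vandermonde system is solvable because the exponents are distinct. Let $\Gamma$ be the measure $dk/k$ on $[1/v,R]$, together with masses $\gamma_i$ at the points $iR$. For each of the above $q$, the function $k^{-q}$ has the same integral under these masses as under $dk/k$ on $(R,\infty)$.

By \eqref{eq:Lam}, the function $\Lambda(x)-\sum_{j\le N}c_jx^{2j}+2|x|^{2+\alpha}$ has $l$-th derivative $O(|x|^{2N+2-l})$ on all of $\bR$, for $l\le2$. Consequently
\be
\label{eq:high}
\Big\|e^{-\psi_0}\Big(\int k^\alpha\Lambda(\cdot/k)\,\Gamma(dk)-\int_{1/v}^\infty k^\alpha\Lambda(\cdot/k)\,\frac{dk}k\Big)\Big\|_{W^{2,1}}\lesssim R^{-2N}\le v^{-1}.
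\ee

Step 3. We linearise $B$ by extrapolation in $\tau$. Since $B(0)=0\ne B'(0)$, another Vandermonde system gives $b_1,\dots,b_N$ such that
\[
\sum_{i=1}^Nb_i\,i^{-2}B(z/i)=\frac{4z}{a_0}+B_N(z),\qquad|B_N^{(l)}(z)|\lesssim|z|^{N+1-l}e^{z_-},\quad l\le2 .
\]
Let $\tau_k=\min\{1,(R^2k)^{-1}\}$, so that $\tau_k\gtrsim R^{-3}$ and $\tau_kk\le1$. Define $M$ by
\[
\int\phi\,dM=\int\tau_k^{-3}\sum_{i=1}^Nb_i\,\phi(k,\tau_k/i)\,\Gamma(dk).
\]
Its total variation is $O(\ln v+R^9)$, and $\int(vk)^{-2}d|M|\lesssim1+v^{-2}R^{13}$. This gives the first two bounds in \eqref{eq:M}. By \eqref{eq:w},
\[
\int\hat w^0_{k,\tau}\,dM=-\frac{e^{-\psi_0}}{a_0}\int k^\alpha\Lambda(\lambda/k)\,\Gamma(dk)-\int\frac{e^{-\psi_0}}{4k^2}\sum_\pm y\,\frac{B_N(\tau_kz)}{\tau_k}\,\Gamma(dk).
\]
We have $\tau_kZ\le(1+|\lambda|)/R$. By \eqref{eq:F} the last integral has $W^{2,1}$-norm $O(v^2R^{4-N}\ln v)=O(v^{-1})$. The third bound in \eqref{eq:M} now follows from \eqref{eq:high}, \eqref{eq:main} and the algebra property of $\cH$.
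\end{proof}

\subsection{End of the proof of Theorem \ref{thm:lower}}

Let $M=M_+-M_-$ be the Jordan decomposition. To the frequency $k$ we attach the amplitude
\[
s(k)=K_0\sqrt\delta\,\min\{vk,R^5\}.
\]
Then $s(k)/k\le K_0\e$, so the drift \eqref{eq:osc} is admissible, and $\sup_ks(k)\le K_0R^5/v\to0$. By \eqref{eq:M}, $\int s(k)^{-2}d|M|\lesssim1/\delta$. For $d=2c\delta$ with small $c$, the measures $d\cdot s(k)^{-2}M_\pm$ thus have mass at most one.

Under the exponent $\psi_0$ we draw $(k,\tau)$ from $d\cdot s(k)^{-2}M_+$ and use the drift \eqref{eq:osc} with $s=s(k)$. With the remaining probability we use the zero drift. Under $\psi_d$ we do the same with $M_-$. These choices, including the phase $U$, are made independently for each of the $n$ unit intervals. Every realisation of the drift is smooth with bounded derivatives, so the equation has a unique strong solution. The law of an increment does not depend on its starting point, and hence the increments are i.i.d. By Lemma \ref{lem:osc} their densities satisfy $q^0\ge p^0/2$ and
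\[
q^0=p^0+d\int w^0_{k,\tau}\,dM_++O(d\delta R^{19}p^0),\qquad
q^1=p^d+d\int w^d_{k,\tau}\,dM_-+O(d\delta R^{19}p^d).
\]
By the norm equivalence in \eqref{eq:hell}, the Fourier transforms of the two remainders have $\cH$-norm $O(d\delta R^{19})$. Up to these terms, $\hat q^0-\hat q^1$ equals
\[
\Big[e^{-\psi_0}-e^{-\psi_d}+d\,\partial_de^{-\psi_d}\big|_{d=0}\Big]
+d\Big[\int\hat w^0_{k,\tau}\,dM-\partial_de^{-\psi_d}\big|_{d=0}\Big]
+d\int\big(\hat w^0_{k,\tau}-\hat w^d_{k,\tau}\big)\,dM_- .
\]
From \eqref{eq:dd} and Lemma \ref{lem:mix} we conclude that
\[
\|\hat q^0-\hat q^1\|_\cH\lesssim d\big(\delta\ln^2v+v^{-\alpha/2}+\delta vR^{17}+\delta R^{19}\big)\lesssim d\,v^{-\alpha/2},
\]
because $\delta\le v^{-2}$, $R=v^{1/100}$ and $\alpha/2<2/3$. This is \eqref{eq:goal}, and Theorem \ref{thm:lower} is proved.

\end{document}
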